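\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumptions}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Hs}{\mathbf{H}}

\title{One Direction Suffices: A Corrected Theorem and a Short Convergence Proof for the Probabilistic Learning Rate Scheduler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilistic learning rate scheduler draws each step size of stochastic gradient descent uniformly from $[L_{min},L_{max}]$. Its convergence analysis, due to Devapriya et al., consists of three theorems. The main one claims that the objective drops by order $L_{max}^{3/4}$ within order $L_{max}^{-1/4}$ steps from a saddle point. We show that this is false as stated: a hypothesis on the noise is missing, and the time allowed is too short on every instance. In this work, we give a one-page proof of the corrected theorem. If the gradient noise has variance bounded below along one direction of negative curvature, the claimed drop, and in fact a larger one, occurs within order $L_{max}^{-1}\log(1/L_{max})$ steps. This time is optimal. The proof follows one coordinate of the iterates in first absolute moment, and needs no auxiliary trajectory, coupling or stopping time. We also prove the other two theorems with their original rates, and deduce convergence to a neighborhood of a local minimum.
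\end{abstract}

\section{Introduction}
To prove that Stochastic Gradient Descent (SGD) finds a local minimum of a non-convex function, one usually treats three situations. The objective must decrease where the gradient is large, the iterates must leave saddle points, and they must remain near a minimum once they reach it. Most of the work lies in the second.

Ge et al.~\cite{ge} proved escape in finite time by running a second copy of SGD on the quadratic Taylor model and bounding the distance between the two copies. Vlaski and Sayed~\cite{vlaski} carried out such a comparison in mean square, under weaker conditions on the noise. Jin et al.~\cite{jin} instead couple two runs whose Gaussian perturbations are mirror images. They combine this with the \emph{improve or localize} principle, by which iterates that travel far must have lowered the objective. Daneshmand et al.~\cite{daneshmand} use that principle in expectation. They require noise only along a direction of negative curvature, and amplify it by periodically enlarging the step. For vanishing step sizes, almost sure avoidance of saddle points goes back to Pemantle~\cite{pemantle} and Brandi\`ere and Duflo~\cite{bd}; see~\cite{rt} for corrections and extensions, and~\cite{qiu} for recent results with a random starting point.

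Devapriya et al.~\cite{plrs} proposed the Probabilistic Learning Rate Scheduler (PLRS), in which the step size is itself random. Their Theorems 1, 2 and 3 address the three situations above by the method of~\cite{ge}.

\subsection{Motivation}
Theorem 2 of~\cite{plrs}, on saddle escape, is the main result of that analysis and occupies most of its appendix. We set out to simplify its proof. The statement turns out to be false, so we cannot prove it as printed. We therefore keep its conclusion on the decrease of the objective, add a condition on the noise, and establish that conclusion in the least possible order of time.

\subsection{Our contributions}
\begin{enumerate}
\item We disprove \cite[Theorem 2]{plrs}, and show that its hypotheses and its time bound both have to change (Proposition~\ref{prop}).
\item We give a short proof of the corrected statement (Theorem~\ref{th:2}). Its main step is a scalar identity, estimated in first absolute moment. Section~\ref{sec:compare} compares it with earlier proofs and credits its ingredients.
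\item We prove Theorems 1 and 3 of~\cite{plrs} with their original rates, and combine the three results into a convergence guarantee (Corollary~\ref{cor}).
\end{enumerate}

\section{Probabilistic learning rate scheduler}
Given $f:\mathbb{R}^d\to\mathbb{R}$ and a starting point $\x_0$, SGD with PLRS is the recursion
\[
\x_{t+1}=\x_t-\eta_{t+1}g(\x_t),\qquad \eta_{t+1}\sim\mathcal{U}[L_{min},L_{max}],\qquad 0<L_{min}<L_{max}<1.
\]
Each query $g(\x)$ returns a fresh sample with mean $\nabla f(\x)$ and covariance $\Sigma(\x)$. The rate $\eta_{t+1}$ is independent of this sample and of the past. We write $\E_t$ for expectation given the history up to $\x_t$, and abbreviate
\[
L=L_{max},\qquad \eta=\tfrac12(L_{min}+L_{max}),\qquad u_{t+1}=\eta_{t+1}-\eta .
\]
Our $\eta$ is the $\eta_c$ of~\cite{plrs}. We have $L/2<\eta<L$ and $\E u_{t+1}^2=(L_{max}-L_{min})^2/12\le\eta^2/3$. Separating the mean step from the noise gives
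\begin{equation}\label{update}
\x_{t+1}=\x_t-\eta\nabla f(\x_t)-\w_t,\qquad
\w_t=\eta\big(g(\x_t)-\nabla f(\x_t)\big)+u_{t+1}g(\x_t).
\end{equation}

\section{Preliminaries and definitions}
Let $\Hs(\x)=\nabla^2f(\x)$, and fix tolerances $\nu,\gamma>0$.

\begin{definition}
Suppose $\norm{\nabla f(\x)}\le\nu$. We call $\x$ a saddle point if $\lambda_{min}(\Hs(\x))\le-\gamma$, and a $\nu$-second-order stationary point ($\nu$-SOSP) if $\lambda_{min}(\Hs(\x))\ge-\gamma$.
\end{definition}

\begin{definition}
We call $f$ $\beta$-smooth if $\nabla f$ is $\beta$-Lipschitz, and $\rho$-Hessian Lipschitz if $\Hs$ is $\rho$-Lipschitz in operator norm.
\end{definition}

By Taylor's formula, these two properties respectively imply
\begin{align}
|f(\y)-f(\x)-\nabla f(\x)^\top(\y-\x)|&\le\tfrac\beta2\norm{\y-\x}^2,\label{taylor1}\\
\norm{\nabla f(\y)-\nabla f(\x)-\Hs(\x)(\y-\x)}&\le\tfrac\rho2\norm{\y-\x}^2.\label{taylor2}
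\end{align}

We quote two standard inequalities~\cite{hoeffding,azuma}. Hoeffding's lemma states that $\E e^X\le e^{b^2/2}$ if $\E X=0$ and $|X|\le b$. The Azuma--Hoeffding inequality states that a sum $M$ of martingale differences, bounded in absolute value by constants $b_t$, satisfies $\Prob(|M|\ge y)\le2\exp\big(-y^2/(2\sum_tb_t^2)\big)$. Integrating this against $4y^3\,dy$ gives
\begin{equation}\label{fourth}
\E M^4\le16\Big(\sum_tb_t^2\Big)^2.
\end{equation}

The letters $c,C$ denote positive constants that may change from line to line. They depend on the parameters in the assumptions below, but never on $L_{min}$, $L_{max}$, $\x_0$ or the number of steps. As in~\cite{plrs}, $\tilde O$ and $\tilde\Omega$ hide such constants. Logarithms are always displayed.

\section{Proof of convergence}
We take $L<1/\beta$ throughout. Assumptions \textbf{A1}--\textbf{A6} are those of~\cite{plrs}, with the constants made explicit. Assumption \textbf{A7} is our addition.

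\begin{assumption}\leavevmode
\begin{itemize}
\item[\textbf{A1}] $f$ is $\beta$-smooth.
\item[\textbf{A2}] $f$ is $\rho$-Hessian Lipschitz.
\item[\textbf{A3}] $\norm{g(\x)-\nabla f(\x)}\le Q$ almost surely, and $\E\norm{g(\x)-\nabla f(\x)}^2\le\sigma^2$.
\item[\textbf{A4}] Every $\x$ with $\norm{\nabla f(\x)}<\nu$ and $\lambda_{min}(\Hs(\x))>-\gamma$ lies within $\delta$ of a local minimum $\x^*$.
\item[\textbf{A5}] $|f|\le B$.
\item[\textbf{A6}] $\Hs\succeq\alpha I$, with $\alpha>0$, on the ball of radius $\delta$ around each such $\x^*$.
\item[\textbf{A7}] There are $s,r>0$ such that, at each saddle point $\x$, some unit eigenvector $\vv$ of $\Hs(\x)$ with eigenvalue at most $-\gamma$ satisfies $\vv^\top\Sigma(\y)\vv\ge s^2$ whenever $\norm{\y-\x}\le r$.
\end{itemize}
\end{assumption}

\begin{remark}
In \textbf{A3} we treat $Q$ as a constant, as the concentration arguments of~\cite{plrs} do. Assumption \textbf{A7} is a local variant of the correlated negative curvature condition of~\cite{daneshmand}. It holds with $s^2=1/d$ if independent noise from the unit sphere is added to the gradient, as in~\cite{ge}. It also holds if $\Sigma$ is uniformly continuous and the variance along $\vv$ is bounded below at the saddle points themselves, as in~\cite{vlaski}.
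\end{remark}

The following lemma contains all that we use about the scheduler.

\begin{lemma}[One step]\label{lem}
Under \textbf{A1} and \textbf{A3}, for every vector $\vv$,
\begin{gather}
\E_t\w_t=0,\qquad \E_t(\vv^\top\w_t)^2\ge\eta^2\,\vv^\top\Sigma(\x_t)\vv,\label{noise}\\
\E_tf(\x_{t+1})-f(\x_t)\le-\tfrac13\eta\norm{\nabla f(\x_t)}^2+\tfrac23\beta\sigma^2\eta^2.\label{descent}
\end{gather}
If \textbf{A5} also holds, then with $G=Q+2\sqrt{\beta B}$,
\begin{equation}\label{bounded}
\norm{\x_{t+1}-\x_t}\le2G\eta,\qquad\norm{\w_t}\le3G\eta.
\end{equation}
\end{lemma}
\begin{proof}
The two summands of $\w_t$ in \eqref{update} are centered and uncorrelated, since $u_{t+1}$ is centered and independent of $g(\x_t)$. This gives \eqref{noise}. Next, $\E_t\norm{\x_{t+1}-\x_t}^2\le\frac43\eta^2(\norm{\nabla f(\x_t)}^2+\sigma^2)$, so \eqref{descent} follows from \eqref{taylor1} and $\beta\eta\le1$. Finally, \eqref{taylor1} with $\y=\x-\nabla f(\x)/\beta$ gives $\norm{\nabla f(\x)}^2\le4\beta B$. Hence $\nabla f$ and $g$ have norm at most $G$, and \eqref{bounded} follows from $\eta_{t+1}\le2\eta$.
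\end{proof}

We keep the three cases of~\cite{plrs}: a large gradient (\textbf{B1}), a saddle point (\textbf{B2}), and a neighborhood of a local minimum (\textbf{B3}). Case \textbf{B1} is immediate from the lemma; see Appendix~\ref{ap:1}.

\begin{theorem}\label{th:1}
Assume \textbf{A1} and \textbf{A3}. If $\norm{\nabla f(\x_t)}\ge\sqrt{3\eta\beta\sigma^2}$, then
\[
\E_tf(\x_{t+1})-f(\x_t)\le-\beta\sigma^2L^2/12 .
\]
\end{theorem}

For case \textbf{B2}, Theorem 2 of~\cite{plrs} assumes \textbf{A1}--\textbf{A5}, $\norm{\nabla f(\x_0)}\le\sqrt{3\eta\beta\sigma^2}$ and $\lambda_{min}(\Hs(\x_0))\le-\gamma$. It asserts that for some $T=\tilde O(L^{-1/4})$, with probability $1-\tilde O(L^{7/2})$,
\begin{equation}\label{claim}
\E[f(\x_T)-f(\x_0)]\le-\tilde\Omega(L^{3/4}).
\end{equation}
There are two independent obstructions, both proved in Appendix~\ref{ap:prop}.

\begin{proposition}\label{prop}\leavevmode
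\begin{enumerate}
\item[(a)] There is an instance satisfying \textbf{A1}--\textbf{A6}, with $\nabla f(\x_0)=0$ and $\lambda_{min}(\Hs(\x_0))=-1$, in which $f(\x_T)\ge f(\x_0)$ surely, for all $T$, $L_{min}$ and $L_{max}$.
\item[(b)] In every instance satisfying \textbf{A1}, \textbf{A3}, \textbf{A5} and $\norm{\nabla f(\x_0)}\le\sqrt{3\eta\beta\sigma^2}$,
\[
\E|f(\x_T)-f(\x_0)|\le C\eta\,e^{3\beta\eta T}\qquad\text{for all }T.
\]
Consequently, for small $L$, \eqref{claim} requires $T=\tilde\Omega(L^{-1}\log(1/L))$.
\end{enumerate}
\end{proposition}

The argument in~\cite[Appendix C.1]{plrs} substitutes an upper bound on the second moment of the noise into a term whose coefficient is a negative eigenvalue. A lower bound is needed there, and \textbf{A1}--\textbf{A5} supply none. Our main theorem shows that, once \textbf{A7} is added, \eqref{claim} holds in the least order of time that part (b) permits.

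\begin{theorem}\label{th:2}
Assume \textbf{A1}--\textbf{A3}, \textbf{A5} and \textbf{A7}, and let $\x_0$ be a saddle point. For every integer $T$ with $\tau:=\eta T\ge1/\gamma$,
\begin{equation}\label{escape}
f(\x_0)-\E f(\x_T)\ \ge\ \frac c\tau\min\{\eta e^{\gamma\tau},\sqrt\eta\}-C\eta\tau .
\end{equation}
In particular, for small $L$ and $T=\big\lceil\frac{\log(1/\eta)}{2\gamma\eta}\big\rceil=\tilde O(L^{-1}\log(1/L))$,
\begin{equation}\label{escape2}
\E[f(\x_T)-f(\x_0)]\le-\tilde\Omega\Big(\frac{L^{1/2}}{\log(1/L)}\Big)\le-\tilde\Omega(L^{3/4}).
\end{equation}
\end{theorem}

\noindent The complete proof is in Appendix~\ref{ap:2}.

\medskip\noindent\textbf{Proof Sketch.} Let $D$ be the largest mean square displacement from $\x_0$ up to time $T$. Along the unstable eigenvector, each step multiplies the displacement by a factor $q>1$. After dividing out this growth, the accumulated noise is a martingale of size $\sqrt\eta$. Up to a deterministic shift and a sign, it equals the sum of the discounted final displacement and the Taylor errors. These have mean absolute values at most $q^{-T}\sqrt D$ and $CD$. So $D$ is large, and improve or localize converts this into a decrease of $f$.\hfill$\blacksquare$

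\begin{remark}
The bound \eqref{escape2} has no exceptional event. One may instead read \eqref{claim} as an expectation conditioned on an event of probability $1-\tilde O(L^{7/2})$. By \textbf{A5}, this changes its value by only $\tilde O(L^{7/2})$, so both the disproof and the corrected theorem apply to that reading too.
\end{remark}

Case \textbf{B3} needs no correction to its statement. Appendix~\ref{ap:3} derives it from one exponential moment estimate.

\begin{theorem}\label{th:3}
Assume \textbf{A1}, \textbf{A3} and \textbf{A5}, and let $\x^*$ be a local minimum as in \textbf{A6}. For each $K>0$ there is a constant $C_K$ with the following property. Let $L\le1/2$, $\xi\in(0,1)$, $\norm{\x_0-\x^*}\le K\sqrt L$, and
\[
R:=C_K\sqrt{L\log\tfrac1{L\xi}}<\delta .
\]
Then, with probability at least $1-\xi$, we have $\norm{\x_t-\x^*}<R$ for all $t\le KL^{-2}\log(1/\xi)$.
\end{theorem}

Together, the three cases give the convergence guarantee that~\cite{plrs} aims for. The deduction is in Appendix~\ref{ap:cor}.

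\begin{corollary}\label{cor}
Assume \textbf{A1}--\textbf{A7}, let $\x_0$ be arbitrary, and put $N=\lceil\eta^{-2}\rceil$.
\begin{enumerate}
\item[(a)] For small $L$, an iterate chosen uniformly from $\x_0,\dots,\x_{N-1}$ is a $\nu$-SOSP with probability $1-\tilde O(\sqrt L\log^2(1/L))$.
\item[(b)] Fix $\xi\in(0,1)$. For small $L$, with probability at least $1-\xi$, the last iterate $\x_N$ is within $C_\xi\sqrt{L\log(1/L)}$ of a local minimum.
\end{enumerate}
\end{corollary}

\section{Comparison with earlier proofs}\label{sec:compare}
Our proofs also allow $L_{min}=L_{max}$, so they can be compared directly with analyses of constant step SGD.

The proofs in~\cite{ge,vlaski,plrs} evaluate the decrease of $f$ on a quadratic model. They must therefore follow every eigendirection and show that the model trajectory stays near the true one. This takes two high probability lemmas in~\cite{ge,plrs}, and five deviation bounds in~\cite[Lemma 3]{vlaski}. The outcome in~\cite{ge,vlaski} is a decrease of order $\eta$ in order $1/\eta$ steps. Under our assumptions, that is the case of \eqref{escape} in which $\tau$ is a large constant. The proof in~\cite{jin} also needs a second trajectory, together with the symmetry of the injected noise and concentration bounds for the difference of the two runs.

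The closest argument is that of Daneshmand et al.~\cite{daneshmand}. From it we take the plan of playing improve or localize, in expectation, against exponential growth of the displacement. There the growth is started by one enlarged step, and the step sizes are tuned so that this step dominates the other terms. PLRS has no such step. We use the noise of all the steps together, as a single scalar martingale.

The saving comes from estimating that martingale in first absolute moment. In this norm, the Taylor error is bounded by the \emph{second} moment of the displacement, which is exactly what the descent inequality controls. No higher moment or tail bound for the iterates is needed. The initial gradient contributes only a deterministic shift, which centering removes.

The individual tools are classical. Discounting the noise along an unstable direction comes from the literature on avoidance of traps, such as~\cite{bd}. Bounding a first moment below by the second and fourth moments is Littlewood's argument for Khintchine's inequality. The proof of Theorem~\ref{th:3} is an exponential drift argument in the style of Hajek~\cite{hajek}. The proof of Theorem~\ref{th:1} is that of~\cite{plrs}, condensed.

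\subsection{Limitations}
Theorem~\ref{th:2} has one more hypothesis and a longer horizon than the statement it replaces. Proposition~\ref{prop} shows that changes of both kinds are unavoidable, but not that \textbf{A7} is the weakest possible hypothesis. Our optimality claim concerns only the dependence of the time on $L$. We do not optimize the dependence on $\gamma$ or $s$, and do not recover the complexity bounds of~\cite{jin}. Unlike~\cite{vlaski}, we assume bounded noise and a bounded objective, as~\cite{plrs} does.

\section{Concluding remarks}
SGD with PLRS escapes saddle points and approaches a local minimum when the gradient noise excites a direction of negative curvature. The decrease $L_{max}^{3/4}$ takes order $L_{max}^{-1}\log(1/L_{max})$ steps, and one scalar recursion suffices to prove it. The escape is driven by the gradient noise. A random learning rate only rescales the sampled gradient, so it cannot supply a direction that the gradient lacks.

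\newpage
\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Proof of Theorem~\ref{th:1}}\label{ap:1}
\begin{proof}
If $\norm{\nabla f(\x_t)}^2\ge3\eta\beta\sigma^2$, the right side of \eqref{descent} is at most $-\beta\sigma^2\eta^2/3$. Now use $\eta\ge L/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{ap:prop}
\begin{proof}
(a) On $\mathbb{R}^2$, take
\[
f(a,b)=\cos a-\cos b,\qquad g=\nabla f+(0,\pm1),\qquad\x_0=(0,0),
\]
with an independent fair sign at each query. Then $\nabla f=(-\sin a,\sin b)$ and $\Hs=\mathrm{diag}(-\cos a,\cos b)$. Assumptions \textbf{A1}--\textbf{A3} and \textbf{A5} hold with $\beta=\rho=Q=\sigma=1$ and $B=2$.

For \textbf{A4} and \textbf{A6}, take $\nu=\gamma=\alpha=1/2$ and $\delta=\pi/3$. If $\norm{\nabla f}<1/2$ and $\lambda_{min}(\Hs)>-1/2$, then both $-\cos a$ and $\cos b$ exceed $\sqrt3/2$. The point is then within $\sqrt2\pi/6<\delta$ of a minimum in $(\pi,0)+2\pi\mathbb{Z}^2$. On the $\delta$-ball around each minimum, $\Hs\succeq I/2$.

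The first coordinate of $g(0,b)$ is zero. Hence every iterate has the form $(0,b)$, where $f=1-\cos b\ge0=f(\x_0)$.

\medskip
(b) Put $p=\norm{\nabla f(\x_0)}$ and $d_t=\norm{\x_t-\x_0}$. By \textbf{A1} and $p^2\le3\eta\beta\sigma^2$,
\[
-2(\x_t-\x_0)^\top\nabla f(\x_t)\le2d_t(p+\beta d_t)\le3\beta d_t^2+3\sigma^2\eta .
\]
Expanding $d_{t+1}^2$ and using \eqref{noise} and \eqref{bounded}, we obtain
\[
\E d_{t+1}^2\le(1+3\beta\eta)\,\E d_t^2+(3\sigma^2+4G^2)\eta^2 .
\]
Since $d_0=0$, this gives $\E d_T^2\le C\eta e^{3\beta\eta T}$. By \eqref{taylor1}, $|f(\x_T)-f(\x_0)|\le p^2/(2\beta)+\beta d_T^2$, which proves the bound. Thus \eqref{claim} forces $e^{3\beta\eta T}\ge c\eta^{-1/4}$, and the last assertion follows on taking logarithms.
\end{proof}

\section{Proof of Theorem~\ref{th:2}}\label{ap:2}
\begin{proof}
Let
\[
\Delta=f(\x_0)-\E f(\x_T),\qquad D=\max_{t\le T}\E\norm{\x_t-\x_0}^2 .
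\]

\noindent\textbf{Step 1: improve or localize.} Summing \eqref{descent} gives $\eta\sum_{t<T}\E\norm{\nabla f(\x_t)}^2\le3\Delta+2\beta\sigma^2\eta\tau$. Now sum \eqref{update}, applying Cauchy--Schwarz to the gradients and orthogonality to the martingale differences $\w_t$. As $\tau\ge1/\gamma$, we get
\begin{equation}\label{localize}
D\le2\eta^2T\sum_{t<T}\E\norm{\nabla f(\x_t)}^2+2T(3G\eta)^2\le6\tau\Delta+C\eta\tau^2 .
\end{equation}
Hence \eqref{escape} follows once we show
\begin{equation}\label{goal}
D\ge c\min\{\eta e^{\gamma\tau},\sqrt\eta\}.
\end{equation}
We may assume $D\le r^2/2$, since otherwise \eqref{goal} holds because $\eta<1$.

\medskip
\noindent\textbf{Step 2: the unstable coordinate.} Take $\vv$ from \textbf{A7}, so that $\Hs(\x_0)\vv=-\lambda\vv$ with $\gamma\le\lambda\le\beta$. Put $z_t=\vv^\top(\x_t-\x_0)$ and $q=1+\eta\lambda$. Since $\eta\lambda\le1$, we have $q\le2$ and $q^T\ge e^{\gamma\tau/2}$. By \eqref{update} and \eqref{taylor2},
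\[
z_{t+1}=qz_t-\vv^\top\w_t-\eta\,\vv^\top\nabla f(\x_0)-\eta\varepsilon_t,\qquad|\varepsilon_t|\le\tfrac\rho2\norm{\x_t-\x_0}^2 .
\]
Dividing by $q^{t+1}$ and summing over $t<T$ yields
\[
M+m=-q^{-T}z_T-\eta\sum_{t<T}q^{-t-1}\varepsilon_t,\qquad\text{where }M=\sum_{t<T}q^{-t-1}\vv^\top\w_t
\]
and $m=\eta\,\vv^\top\nabla f(\x_0)\sum_{t<T}q^{-t-1}$ is deterministic. Since $\E M=0$, we have $|m|\le\E|M+m|$, and so $\E|M|\le2\,\E|M+m|$. Using $\eta\sum_{t\ge0}q^{-t-1}=1/\lambda$, we conclude that
\begin{equation}\label{upper}
\E|M|\le2e^{-\gamma\tau/2}\sqrt D+\frac\rho\gamma D .
\end{equation}

\noindent\textbf{Step 3: the size of the noise.} Since $q^{-2T}\le1/e$ and $q^2-1\le3\beta\eta$,
\[
V:=\eta^2\sum_{t<T}q^{-2t-2}=\eta^2\,\frac{1-q^{-2T}}{q^2-1}\ge\frac\eta{6\beta}.
\]
For each $t\le T$, Markov's inequality gives $\Prob(\norm{\x_t-\x_0}\le r)\ge1-D/r^2\ge1/2$. Therefore $\E M^2\ge s^2V/2$, by orthogonality, \eqref{noise} and \textbf{A7}. Also $\E M^4\le16(9G^2V)^2$, by \eqref{fourth} and \eqref{bounded}. H\"older's inequality $\E M^2\le(\E|M|)^{2/3}(\E M^4)^{1/3}$ now gives
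\begin{equation}\label{lower}
\E|M|\ge\frac{(s^2V/2)^{3/2}}{36G^2V}\ge c\sqrt\eta .
\end{equation}
By \eqref{lower}, one of the two terms on the right of \eqref{upper} is at least $c\sqrt\eta/2$. This proves \eqref{goal}, and hence \eqref{escape}.

For the value of $T$ in \eqref{escape2}, we have $e^{\gamma\tau}\ge\eta^{-1/2}$, and $\tau$ has order $\log(1/\eta)$. So $\Delta\ge c\sqrt\eta/\log(1/\eta)-C\eta\log(1/\eta)$, and the first term dominates for small $L$.
\end{proof}

\section{Proof of Theorem~\ref{th:3}}\label{ap:3}
\begin{proof}
Put $\y_t=\x_t-\x^*$, $\theta=\alpha/(18G^2\eta)$ and $Y_t=\theta\norm{\y_t}^2$. If $\norm{\y_t}<\delta$, then \textbf{A6} gives $\y_t^\top\nabla f(\x_t)\ge\alpha\norm{\y_t}^2$. Expanding the square and using $\theta\norm{\x_{t+1}-\x_t}^2\le\alpha\eta$, we find
\[
Y_{t+1}\le(1-2\alpha\eta)Y_t-2\theta\,\y_t^\top\w_t+\alpha\eta .
\]
The middle term is conditionally centered. Its absolute value is at most $b=6\theta G\eta\norm{\y_t}$, and $b^2/2=\alpha\eta Y_t$. Since $\alpha\eta\le\beta\eta\le1$, Hoeffding's lemma and convexity give
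\[
\E_te^{Y_{t+1}}\le e^{(1-\alpha\eta)Y_t+\alpha\eta}\le e^{Y_t}+e .
\]
Let $T=\lfloor KL^{-2}\log(1/\xi)\rfloor$, and let $\kappa$ be the first time that $\norm{\y_t}\ge R$. Summing the last inequality up to this time gives $\E e^{Y_{\min(T,\kappa)}}\le e^{Y_0}+eT$. By Markov's inequality,
\[
\Prob(\kappa\le T)\le(e^{Y_0}+eT)\,e^{-\theta R^2}.
\]
As $Y_0\le\alpha K^2/(9G^2)$, the first factor is at most $C'(L\xi)^{-2}$, where the constant $C'$ may depend on $K$. The second is at most $(L\xi)^{\alpha C_K^2/(18G^2)}$. Since $L\xi\le1/2$, the product is at most $\xi$ when $C_K$ is large enough.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{ap:cor}
\begin{proof}
(a) Let $J$ be uniform on $\{0,\dots,N-1\}$ and independent of the iterates. Summing \eqref{descent} gives
\begin{equation}\label{avggrad}
\E\norm{\nabla f(\x_J)}^2\le\frac{6B}{\eta N}+2\beta\sigma^2\eta\le C_1\eta,\qquad C_1=6B+2\beta\sigma^2 .
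\end{equation}
Let $\mathcal S$ be the set of saddle points, and take $T$ as in \eqref{escape2}. We apply \eqref{escape2} when $\x_t\in\mathcal S$ and sum \eqref{descent} otherwise, to obtain
\[
\E_tf(\x_{t+T})-f(\x_t)\le-\frac{c\sqrt\eta}{\log(1/\eta)}\mathbf 1\{\x_t\in\mathcal S\}+\beta\sigma^2\eta^2T .
\]
Moreover, $\sum_{t<N}[f(\x_{t+T})-f(\x_t)]=\sum_{j<T}[f(\x_{N+j})-f(\x_j)]\ge-2BT$. Therefore
\begin{equation}\label{avgsaddle}
\Prob(\x_J\in\mathcal S)\le\frac{\log(1/\eta)}{c\sqrt\eta}\Big(\frac{2B}N+\beta\sigma^2\eta^2\Big)T\le C\sqrt\eta\log^2(1/\eta).
\end{equation}
By \eqref{avggrad}, $\Prob(\norm{\nabla f(\x_J)}>\nu)\le C_1\eta/\nu^2$. Together with \eqref{avgsaddle}, this proves (a).

\medskip
(b) Take $L$ so small that $4C_1\eta/\xi<\nu^2$ and the bound in \eqref{avgsaddle} is at most $\xi/4$. By \eqref{avggrad} and Markov's inequality, with probability at least $1-\xi/2$ some $t<N$ satisfies
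\[
\x_t\notin\mathcal S\qquad\text{and}\qquad\norm{\nabla f(\x_t)}^2\le4C_1\eta/\xi .
\]
At the first such time, \textbf{A4} and \textbf{A6} provide a local minimum $\x^*$ with $\norm{\x_t-\x^*}\le\norm{\nabla f(\x_t)}/\alpha$. Choose $K$, depending on $\xi$ but not on $L$, so that this distance is at most $K\sqrt L$ and $N\le KL^{-2}\log(2/\xi)$. For small $L$, Theorem~\ref{th:3} applies from this stopping time with failure probability $\xi/2$, which proves (b).
\end{proof}

\end{document}
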